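# Limits of the Common Interacted Ratio for Denoising Interactions in a Planted Community Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Collaboration-Aware Graph Convolutional Network (CAGCN) weights each user-item interaction by its Common Interacted Ratio (CIR). This score has two free ingredients, a hop number $h$ and a normalization function. We study how much can be gained by optimizing them. Our model has $n$ users, $n$ items, noise of density $n^{-b}$, and one planted community of size about $n^\sigma$ and density $n^{-a}$, where $0<2a<b<1$. Let $\theta(r)=\frac12-r(\frac b2-a)$.

For every fixed $h$ and every normalization, we prove that if $\sigma<\theta(\min\{h+1,1/b\})$, then the expected CIR gap between a genuine and a noisy neighbor is negligible compared with its standard deviation. This bound is sharp when $h+1\le 1/b$, when $1/b$ is an integer, and in the limit $h\to\infty$. For one-hop normalizations that use only the endpoints of a path, we find, for every $b$, the exact exponent at which the best ranking accuracy jumps from $1/2$ to $1$. The four published one-hop variants rank at chance below $\theta(3/2)$, so they miss the optimal community size by a polynomial factor whenever $b\le3/5$.

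**Keywords:** recommender systems, collaborative effect, planted dense subgraph, lower bounds

## 1 Introduction

Graph-based recommenders such as LightGCN [1] propagate embeddings along observed interactions, including those that say nothing about a user's taste. Wang, Zhao, Zhang and Derr [2] proposed to recognize the useful interactions from topology alone. Their CIR scores an item $j$ of a user $u$ by summing over short paths from $j$ to the items of $u$, each divided by a function $f$ of the neighborhoods along it.

They test four choices of $f$, observe that more hops help, and leave the design of $f$ to future work. This design space is large: $f$ can be discontinuous and can read every edge incident to a path. Experiments on a few choices therefore cannot locate its limit. Lower bounds for low-degree polynomials do not locate it either, since CIR can have arbitrarily high degree.

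We ask how small a taste community can be before CIR stops ranking its interactions above noise. In a model with one planted community, and with $\theta$ as above, we contribute the following.

- **A Lower Bound for the Whole CIR Family:** For fixed $h$, the signal-to-noise ratio of every $h$-hop CIR vanishes below the exponent $\theta(\min\{h+1,1/b\})$.
- **Matching Normalizers:** Explicit choices of $f$ attain this exponent when $h+1\le1/b$ or $1/b$ is an integer, and approach it for every $b$ as $h$ grows.
- **The Exact One-Hop Threshold:** For normalizers that use only the endpoints of a path, we determine the threshold for ranking accuracy at every noise exponent $b$ of the model. The published variants fall polynomially short of it when $b\le 3/5$.

All results are asymptotic in $n$, and none uses a complexity assumption. We begin with the lower bounds.

## 2 Analysis on the Common Interacted Ratio

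Fix constants $0<2a<b<1$ and $0<\sigma<1$. Put
$$p=n^{-a},\qquad q=n^{-b},\qquad s=n^\sigma,\qquad \rho=s/n.$$
Each of $n$ users and $n$ items is a *member* with probability $\rho$. Each user-item pair is a *noise edge* with probability $q$. Each user-item pair of members is also a *planted edge* with probability $p$. All these choices are independent, and we observe the union of the two edge sets. Let $\mathcal N_k$ and $d_k$ be the neighborhood and degree of node $k$.

We fix three *roots*, a user $u$ and items $j,j'$. Throughout, we condition on $u$ and $j$ being members, $j'$ being a non-member, and $uj,uj'$ being edges. Thus $j$ is a genuine neighbor of $u$ and $j'$ is a noisy one.

Up to the factor $1/d_u$, which does not affect the ranking of $u$'s neighbors, the CIR of [2] with hop number $h=\widehat L$ is
$$T(j)=\sum_{i\in\mathcal N_u}\sum_{l=1}^{h}\sum_{P\in\mathscr P^{2l}_{ji}}w(P),\qquad w(P)=\frac{\alpha^{2l}}{f(\{\mathcal N_k\mid k\in P\})}.\tag{1}$$
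We take $\mathscr P^{2l}_{ji}$ to be the set of walks of length $2l$ from $j$ to $i$, which agrees with the terms $i=j$ in [2, Appendix A.1].

**Definition 1 (Normalizers).** A *normalizer* is any real function $w$ of a walk and the neighborhoods of its nodes that is invariant under renaming users and items. It may depend on $n,a,b,\sigma$, and $w=0$ stands for $f=\infty$. An *endpoint normalizer* has $h=1$ and depends only on $|\mathcal N_i\cap\mathcal N_j|$, $d_i$, $d_j$ and whether $i=j$.

Restricting (1) to simple paths is a special case of this definition. The four variants of [2] are endpoint normalizers.

**Definition 2 (Ranking quality).** For $\Delta=T(j)-T(j')$, let
$$\mathrm{Margin}=\frac{\mathbb E\Delta}{\sqrt{\mathbb E\Delta^2}},\qquad \mathrm{AUC}=\Pr(\Delta>0)+\tfrac12\Pr(\Delta=0),$$
with $0/0=0$.

By Chebyshev's inequality, $\mathrm{Margin}\to1$ implies $\mathrm{AUC}\to1$. The statement $\mathrm{Margin}\to0$ says that the mean of $\Delta$ is negligible compared with its standard deviation. It does not by itself imply $\mathrm{AUC}\to1/2$, so each theorem specifies which conclusion it gives.

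We write $D=nq$ and $g=sp$ for the noise and planted degrees, and set $x=s^2/n$ and $y=p^2/q>1$. Then
$$xy^r=n^{2(\sigma-\theta(r))},\qquad xy=g^2/D,\qquad \theta(r)\ge ar\iff r\le1/b.\tag{2}$$
The function $\theta$ is decreasing, and $\theta(1/b)=a/b$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

Two questions guide the analysis:

- **$Q_1$:** Which communities are too small for every CIR with $h$ hops?
- **$Q_2$:** When does every endpoint normalizer rank at chance?

Both answers use the *swap*, which exchanges the neighborhoods of $j$ and $j'$ and therefore changes the sign of $\Delta$.

**Lemma 1.** *Suppose the law of a statistic $Z$ is within total variation distance $\tau$ of its swapped law. If $\mu(Z)$ changes sign under the swap, then*
$$|\mathbb E\mu|\le\sqrt{\tau\,\mathbb E\mu^2}\qquad\text{and}\qquad|\Pr(\mu>0)-\Pr(\mu<0)|\le\tau.$$

*Proof.* Let $P,P'$ be the two laws. Then $\mathbb E\mu=\frac12\sum\mu\,(P-P')$. Apply Cauchy–Schwarz with $\sum\mu^2|P-P'|\le2\mathbb E\mu^2$ and $\sum|P-P'|\le2\tau$. The second claim follows from $P(\mu<0)=P'(\mu>0)$. ∎

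Let $Y=(\mathcal N_u,\mathcal N_j,\mathcal N_{j'})$. A user-item pair is *inner* if it contains no root. A non-root node $z$ is *marked* if it lies in $\mathcal N_u\cup\mathcal N_j$. We write $m(z)=1$ in that case and $m(z)=0$ otherwise.

**Lemma 2.** *Suppose $\sigma<\theta(1)$.*

1. *The law of $Y$ is within $o(1)$ of its swapped law, and w.h.p. all three roots have degree $(1+o(1))D$.*
2. *Given $Y$, the non-root nodes are members independently, with probabilities $\pi_z\le2\rho(p/q)^{m(z)}=o(1)$. The noise and planting coins of inner pairs keep their original laws.*

*Proof.* By (2), $g^2=o(D)$. The three neighborhoods are independent. Each has independent non-root entries, of rate $q'=q+(1-q)\rho p$ for $u$ and $j$, and of rate $q$ for $j'$. The $\chi^2$ divergence of the law of $\mathcal N_j$ from that of $\mathcal N_{j'}$ is at most $\exp(n\rho^2p^2/q)-1=e^{xy}-1=o(1)$. Together with $nq'=(1+o(1))D\to\infty$, this proves the first part.

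Each entry of $Y$ involves at most one non-root membership and no inner coin, which gives the independence. By Bayes' rule, $\pi_z\le\rho$ for unmarked nodes, and $\pi_z\le\rho(p+q)/q\le 2\rho p/q=2g/D$ for marked nodes. ∎

### 2.1 Which communities are too small for every CIR?

**Theorem 1.** *Fix $h\ge1$ and let $R=\min\{h+1,1/b\}$. If $\sigma<\theta(R)$, then $\mathrm{Margin}\to0$, uniformly over all $h$-hop normalizers.*

Since $R>1$, Lemma 2 applies. In the next two lemmas we condition on a value of $Y$ in which all root degrees are at most $2D$. All estimates are uniform over such values.

Let $\mathcal C$ be the family of sets of inner pairs that have a vertex cover consisting of at most $h$ users and at most $h$ items. It is closed under taking subsets. For $\gamma\in\mathcal C$ with node set $V(\gamma)$, let
$$e^*(\gamma)=|\gamma|+\sum_{z\in V(\gamma)}m(z).$$
Call $\gamma$ *sparse* if $e^*(\gamma)\le R|V(\gamma)|$. Let $B$ and $W$ be the sets of planted and noise inner edges.

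**Lemma 3.** *The event $\mathcal E$ that every $\gamma\in\mathcal C$ contained in $B$ is sparse holds w.h.p. Moreover,*
$$\eta^2:=\sum_{\emptyset\ne\gamma\in\mathcal C,\ \gamma\text{ sparse}}q^{-|\gamma|}\Pr(\gamma\subseteq B)^2=o(1).$$

*Proof.* By choosing a cover and then the edges, we see that at most $2^{(2h+1)|X|}$ sets in $\mathcal C$ have a given node set $X$. There are at most $4D$ marked nodes, so $\sum_zq^{-m(z)}\le6n$. Hence, for every $t>0$,
$$\sum_{\emptyset\neq\gamma\in\mathcal C}\ \prod_{z\in V(\gamma)}t\,q^{-m(z)}\le\exp(6\cdot2^{2h+1}nt)-1.\tag{3}$$
Also, $\Pr(\gamma\subseteq B)=p^{|\gamma|}\prod_{z\in V(\gamma)}\pi_z$.

Suppose $R=h+1$. Charge an edge of $\gamma$ to its user if its item is in the cover, and to its item otherwise. Each node receives at most $h$ edges and has at most one mark. So every $\gamma\in\mathcal C$ is sparse.

Suppose instead $R=1/b$. Then $\sigma<aR$, so $sp^R=o(1)$. A non-sparse $\gamma$ satisfies
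$$\Pr(\gamma\subseteq B)\le p^{e^*(\gamma)}\prod_z2\rho q^{-m(z)}\le\prod_z2\rho p^Rq^{-m(z)}.$$
Thus (3) with $t=2\rho p^R$ gives $\Pr(\mathcal E^c)=o(1)$.

In both cases, a sparse $\gamma$ satisfies
$$q^{-|\gamma|}\Pr(\gamma\subseteq B)^2\le y^{e^*(\gamma)}\prod_z4\rho^2q^{-m(z)}\le\prod_z4\rho^2y^Rq^{-m(z)}.$$
Apply (3) with $t=4\rho^2y^R$, for which $nt=4xy^R=o(1)$. ∎

Let $A_e$ indicate that the pair $e$ is an observed edge. Put $\chi_e=(A_e-q)/\sqrt{q(1-q)}$ and $\chi_\beta=\prod_{e\in\beta}\chi_e$. These products are orthonormal under pure noise. A present edge has $\chi_e=\kappa$, where $\kappa=\sqrt{(1-q)/q}\le q^{-1/2}$.

The next lemma is the main step. It places no bound on the degree of $F$.

**Lemma 4.** *Uniformly over all $F=\sum_{\beta\in\mathcal C}F_\beta\chi_\beta$, in the planted model,*
$$\mathbb EF^2\ge(1-o(1))\sum_\beta F_\beta^2\qquad\text{and}\qquad|\mathbb EF-F_\emptyset|\le o(1)\sqrt{\mathbb EF^2}.$$

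*Proof.* Set $F_\beta=0$ outside $\mathcal C$, and let $\|F\|^2=\sum_\beta F_\beta^2$. Given $B$, we can expand $F$ in the noise alone:
$$F=\sum_{\beta\cap B=\emptyset}Z_\beta\,\chi_\beta(W),\qquad Z_\beta=\sum_{\gamma\subseteq B}\kappa^{|\gamma|}F_{\beta\cup\gamma}.$$

For $\beta\in\mathcal C$, let $K(\beta)$ be the union of all inclusion-minimal vertex covers of $\beta$ of size at most $2h$. Branching on the endpoints of an uncovered edge shows that there are at most $4^h$ such covers. So $|K(\beta)|\le2h4^h$.

Let $\mathcal E_\beta$ be the event that $\mathcal E$ holds and $K(\beta)$ contains no member. It is independent of $W$, has probability $1-o(1)$ uniformly in $\beta$, and implies $\beta\cap B=\emptyset$. With $z_\beta=\mathbb E[Z_\beta\mathbf 1_{\mathcal E_\beta}]$, orthonormality and Jensen's inequality give
$$\mathbb EF^2\ge\sum_{\beta\in\mathcal C} z_\beta^2.\tag{4}$$

Separate the term $\gamma=\emptyset$ to write $z_\beta=\Pr(\mathcal E_\beta)F_\beta+r_\beta$, where
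$$r_\beta=\sum_{\gamma\ne\emptyset}\kappa^{|\gamma|}F_{\beta\cup\gamma}\Pr(\gamma\subseteq B,\ \mathcal E_\beta).$$
Only sparse sets $\gamma\in\mathcal C$ with no node in $K(\beta)$ contribute. By Cauchy–Schwarz,
$$r_\beta^2\le\eta^2\sum_{\gamma:\,V(\gamma)\cap K(\beta)=\emptyset}F_{\beta\cup\gamma}^2.$$

We claim that each $\xi\in\mathcal C$ arises as such a union $\beta\cup\gamma$ for at most $4^h$ pairs $(\beta,\gamma)$. Fix a cover $C$ of $\xi$ with $|C|\le2h$. It contains a minimal cover $C'$ of $\beta$, and $C'\subseteq K(\beta)$. Every edge of $\beta$ meets $C'$, and no edge of $\gamma$ does. So the subset $C'\subseteq C$ determines the pair, which proves the claim.

It follows that $\sum_\beta r_\beta^2\le4^h\eta^2\|F\|^2$, and hence $\sum_\beta(z_\beta-F_\beta)^2\le o(1)\|F\|^2$. Together with (4), this proves the first inequality. For the second, note that $z_\emptyset=\mathbb E[F\mathbf 1_{\mathcal E}]$. Therefore
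$$|\mathbb EF-F_\emptyset|\le|z_\emptyset-F_\emptyset|+\sqrt{\Pr(\mathcal E^c)\,\mathbb EF^2}\le o(1)\sqrt{\mathbb EF^2}.\qquad∎$$

*Proof of Theorem 1.* Write (1) as a sum over node sequences, each multiplied by the indicator that it is a walk ending in $\mathcal N_u$. Given $Y$, each summand depends only on the inner pairs incident to at most $h$ users and $h$ items. So $\Delta$ is a function $F$ of the form in Lemma 4.

Define $\mu(Y)=F_\emptyset$ if all root degrees are at most $2D$, and $\mu(Y)=0$ otherwise. The coefficient $F_\emptyset$ is the mean of $\Delta$ when the inner edges are pure noise, so $\mu$ changes sign under the swap. Lemma 4 gives
$$\mathbb E\mu^2\le(1+o(1))\mathbb E\Delta^2\qquad\text{and}\qquad|\mathbb E\Delta-\mathbb E\mu|\le o(1)\sqrt{\mathbb E\Delta^2}.$$
Here the excluded values of $Y$ have probability $o(1)$ and are handled by Cauchy–Schwarz. Lemmas 1 and 2 give $|\mathbb E\mu|\le o(1)\sqrt{\mathbb E\mu^2}$, which completes the proof. ∎

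This yields **$A_1$:** *Whatever the normalizer, $h$ hops give a vanishing margin below $\theta(h+1)$, and every fixed number of hops gives a vanishing margin below $a/b$.*

### 2.2 When does every endpoint normalizer rank at chance?

Let $r_t=\frac{2t+1}{t+1}$ for $t\ge0$, and define
$$\mathcal D=\{r_t:t\ge0\}\cup\{2\}=\{1,\tfrac32,\tfrac53,\tfrac74,\dots\}\cup\{2\},\qquad\sigma_1=\min_{r\in\mathcal D}\max\{\theta(r),ar\}.$$
By (2), $\sigma_1=\theta(2)$ when $b\le1/2$. When $b>1/2$, we have $\sigma_1=\min\{\theta(r^-),ar^+\}$, where $r^-\le1/b\le r^+$ are the nearest elements of $\mathcal D$.

**Theorem 2.** *If $\sigma<\sigma_1$, then every endpoint normalizer has $\mathrm{AUC}\to1/2$ and $\mathrm{Margin}\to0$.*

*Proof.* Since $\theta(1)>a$, we have $\sigma<\theta(1)$, so Lemma 2 applies. If $\sigma<\theta(2)$, set $t_0=\infty$. Otherwise $\sigma<2a$, and we let $t_0$ be the least $t\ge1$ with $\sigma<ar_t$. In both cases,
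$$\sigma<\theta(r_t)\quad\text{for all }0\le t<t_0.\tag{5}$$

Divide the users other than $u$ into four cells according to their adjacency to $j$ and $j'$. Let $Z$ consist of $Y$ and, for each non-root $i\in\mathcal N_u$, the number of neighbors of $i$ in each cell. Then $\Delta$ is a function of $Z$. By Lemmas 1 and 2, it suffices to show that replacing the inner edges $W\cup B$ by $W$ changes the law of $Z$ by $o(1)$ in total variation.

Condition on $Y$ and on the set of member users. Suppose cell $c$ has $n_c$ users, of whom $g_c$ are members, and let $\pi_c$ be their membership probability given $Y$. Fix a small $\varepsilon>0$. By Lemma 2 and Markov's inequality, we may assume that the root degrees are at most $2D$ and that $g_c\le n^\varepsilon n_c\pi_c$ for every cell. Summing over the nonempty cells inside and outside $\mathcal N_j$ gives
$$\Lambda_{\rm in}:=y\sum_{c\subseteq\mathcal N_j}\frac{g_c^2}{n_c}=O(n^{2\varepsilon}xy^2),\qquad\Lambda_{\rm out}:=y\sum_{c\not\subseteq\mathcal N_j}\frac{g_c^2}{n_c}=O(n^{2\varepsilon}xy)=o(1).$$

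The inner neighborhoods of the non-root items $i\in\mathcal N_u$ are now independent and identically distributed. Each such item is a member with probability $\pi\le2g/D$. We modify its set $B_i$ of planted inner neighbors in two steps.

First, replace $B_i$ by $\emptyset$ if $|B_i\cap\mathcal N_j|\ge t_0$. For finite $t_0$, the probability that any item is affected is $O(g(n^\varepsilon gp)^{t_0})$. This is $o(1)$ because $\sigma<ar_{t_0}$.

Second, permute $B_i$ uniformly at random within each cell, independently for each $i$. The noise is exchangeable, so the law of the cell counts is unchanged.

Call the resulting set $\widetilde B_i$. A set $\gamma$ with $k_c$ users in cell $c$ satisfies
$$\Pr(\gamma\subseteq\widetilde B_i)\le\pi\prod_c(pg_c/n_c)^{k_c},$$
and this probability is zero if $|\gamma\cap\mathcal N_j|\ge t_0$. There are at most $\prod_cn_c^{k_c}/k_c!$ such sets. By Parseval's identity, the divergence of one modified neighborhood from pure noise is
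$$\chi^2=\sum_{\gamma\ne\emptyset}\kappa^{2|\gamma|}\Pr(\gamma\subseteq\widetilde B_i)^2\le\pi^2e^{\Lambda_{\rm out}}\sum_{t<t_0}\frac{\Lambda_{\rm in}^t}{t!}.$$

We have $d_u\pi^2=O(xy)$. If $t_0=\infty$, then $\Lambda_{\rm in}=o(1)$, so $d_u\chi^2=o(1)$. If $t_0$ is finite, then
$$d_u\chi^2=O\Big(\sum_{t<t_0}n^{2\varepsilon t}x^{t+1}y^{2t+1}\Big)=o(1)$$
by (2) and (5), provided $\varepsilon$ is small. The joint divergence over all these items is at most $(1+\chi^2)^{d_u}-1=o(1)$, as required. ∎

This yields **$A_2$:** *Below $\sigma_1$, every endpoint normalizer orders a genuine and a noisy neighbor asymptotically no better than a coin toss.*

## 3 Threshold-Attaining Normalizers

We now construct normalizers that meet these lower bounds. All of them are nonnegative, so they can serve as edge weights in CAGCN.

### 3.1 Filtering Paths by Co-Interaction

The first normalizer keeps a path only when its items have unusually many users in common.

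**Theorem 3.** *Let $2\le k\le h+1$ be an integer. If $\sigma>\max\{\theta(k),ak\}$, then some $h$-hop normalizer has $\mathrm{Margin}\to1$. In particular, the exponent in Theorem 1 is sharp if $h+1\le1/b$ or if $1/b$ is an integer.*

*Proof.* A sequence of distinct items $i_0,\dots,i_{k-1}$ *passes* if
$$|\mathcal N_{i_0}\cap\dots\cap\mathcal N_{i_{k-1}}|\ge nq^k+\tfrac12sp^k.$$
Give weight $\prod_{l=1}^{k-1}|\mathcal N_{i_{l-1}}\cap\mathcal N_{i_l}|^{-1}$ to each walk whose item sequence passes, and weight zero to all other walks. Then $T(j)$ counts the passing sequences that start at $j$ and end in $\mathcal N_u$.

Condition on the memberships of the items. Apart from $u$, the number of common users of a sequence is binomial. Its mean is $nq^k+(1+o(1))sp^k$ if all $k$ items are members, and at most $nq^k+o(sp^k)$ otherwise. Both $sp^k$ and $(sp^k)^2/(nq^k)=xy^k$ grow polynomially in $n$.

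By Bernstein's inequality and a union bound, with probability $1-\exp(-n^{\Omega(1)})$ the passing sequences are exactly those consisting of members. With probability of the same form, there are $(1+o(1))s$ member items, of which $(1+o(1))g$ lie in $\mathcal N_u$. On these events,
$$T(j')=0\qquad\text{and}\qquad T(j)=(1+o(1))\,g\,s^{k-2}.$$
Since $|\Delta|\le n^{k-1}$ always holds, $\mathrm{Margin}\to1$.

For the last claim, take $k=\min\{h+1,1/b\}$ and use (2). ∎

### 3.2 One Hop on Sparse Graphs

When $b>1/2$, two typical items share no user. It is then enough to count small groups of shared users.

**Theorem 4.** *If $\sigma>\sigma_1$, then some endpoint normalizer has $\mathrm{Margin}\to1$. Hence $\sigma_1$ is the exact threshold for endpoint normalizers, for both Margin and AUC.*

*Proof.* If $\sigma>\theta(1)$, give weight one to the walks with $i=j$ and zero to the rest. Then $\Delta=d_j-d_{j'}$ has mean $(1+o(1))g$ and variance $O(D+g)=o(g^2)$. If $b\le1/2$, use Theorem 3 with $k=2$.

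In the remaining case, $b>1/2$, $g^2\le D$, and $\sigma>\max\{\theta(r_t),ar_t\}$ for some $t\ge1$. Put
$$\lambda_0=Dq,\qquad\lambda_1=gp,\qquad\Gamma_0=D\lambda_0^t,\qquad\Gamma_1=g\lambda_1^t.$$
The assumptions give $\lambda_0\to0$, $g\to\infty$, $\Gamma_1\to\infty$ and $\Gamma_0=o(\Gamma_1^2)$. Since $g^2\le D$, the last relation implies $\lambda_0=o(\lambda_1^2)$, and hence $\lambda_0=o(\lambda_1)$.

With $c=|\mathcal N_i\cap\mathcal N_j|$, take $w=\binom{c-1}{t}/c$ for $i\ne j$, and $w=0$ for $i=j$. Then $T(j)$ counts *configurations*, each consisting of an item $i\in\mathcal N_u\setminus\{j\}$ and $t$ users other than $u$ adjacent to both $i$ and $j$. The terms with $i\in\{j,j'\}$ cancel in $\Delta$, so we discard them.

A non-member item makes a nonnegative contribution to $\mathbb E\Delta$. For a member item $i$, a given user is adjacent to both $i$ and $j$ with probability at least $\lambda_1/n$, and to both $i$ and $j'$ with probability $O(\lambda_0/n)$. Therefore $\mathbb E\Delta=\Omega(\Gamma_1)$.

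Configurations with no common non-root node are independent. So $\operatorname{Var}T(j)$ is at most the expected number of overlapping ordered pairs, of which there are two kinds.

- *The same item, with $t'\in[t,2t]$ users in total.* These contribute $O(D\lambda_0^{t'}+g\lambda_1^{t'})$. The first term is at most $\Gamma_0$. The second is $\Gamma_1^2/(g\lambda_1^{2t-t'})\le\Gamma_1^2/\min\{g,\Gamma_1\}$.
- *Different items, with at least one shared user.* When zero, one or two of the items are members, the expected number of users adjacent to $j$ and both items is $O(\lambda_0^2/D)$, $O(\lambda_0\lambda_1/D)$ or $O(\lambda_1^2/g)$, respectively. These pairs therefore contribute $O(\Gamma_0^2/D+\Gamma_0\Gamma_1/D+\Gamma_1^2/g)$.

Since $\Gamma_0\le D$, every contribution is $o(\Gamma_1^2)$. The same upper bounds hold for $j'$. Thus $\operatorname{Var}\Delta=o((\mathbb E\Delta)^2)$. ∎

Note that $\sigma_1\ge a/b$, with equality exactly when $b\in\{\frac23,\frac35,\frac47,\dots\}\cup\{\frac12\}$. At these noise levels, one well-designed hop already reaches the limit that Theorem 1 sets for every fixed number of hops.

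### 3.3 Many Hops

**Theorem 5.** *If $\sigma>a/b$, then there are a constant $h=h(a,b,\sigma)$ and an $h$-hop normalizer with $\mathrm{Margin}\to1$.*

*Proof.* Choose a rational $r\in(1/b,\sigma/a)$ and an integer $\ell$ with $(\sigma-ar)\ell>a$.

*The pattern.* Take a large even $M$ such that $rM$ is an integer. We build a bipartite graph $H$ on $\mathbb Z_M$, with even vertices as users and odd vertices as items. Vertex $z$ has $\lfloor r(z+1)\rfloor-\lfloor rz\rfloor\ge1$ outgoing edges, one of which goes to $z-1$.

Starting from this cycle, add the other edges one at a time. Send each to a vertex of opposite parity whose current distance from $z$ exceeds $\ell$ and whose in-degree is at most $4r$. Degrees stay bounded, so at most $M/4+O(1)$ of the $M/2$ candidates are excluded, and a choice always exists. Now forget the directions. The graph $H$ is connected, has $rM$ edges, and has no cycle of length at most $\ell$.

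A proper vertex subset $X$ splits into maximal arcs of the cycle. An arc of $m$ vertices has fewer than $rm+1$ outgoing edges, and at least one of them leaves $X$. Hence every vertex set $X$ spans at most $r|X|$ edges. By taking complements, every vertex set $X$ meets at least $r|X|$ edges.

*The normalizer.* Attach a new item vertex to one user of $H$ by a pendant edge. Fix a closed walk from the new vertex that traverses every edge twice. Its length is $2h$, with $h=rM+1$. Give weight one to the walks that have exactly its length and its pattern of repeated nodes, and weight zero to the others. Then $T(j)$ counts the injective embeddings of the extended graph that send the new vertex to $j$. Put $\Gamma=s^Mp^{rM+1}$.

*The moments.* Let $U$ be one copy of the extended graph, or a union of two copies sharing the new vertex. Suppose $U$ has $e$ edges and $v$ other vertices, and put $\omega(U)=s^vp^e$. The expected number of embeddings at $j$ that send these $v$ vertices to non-root members is $(1+o(1))\omega(U)$. All other embeddings contribute $o(\omega(U))$, for two reasons.

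- Suppose a set $X$ of vertices is sent to non-members. It meets at least $r|X|$ non-pendant edges of $U$: count edges of the first copy for the vertices in that copy, and edges of the second copy for the rest. This multiplies the count by $O\big([(n/s)(q/p)^r]^{|X|}\big)$. The bracket has exponent $(1-br)-(\sigma-ar)<0$.
- Sending one of the $v$ vertices to a root multiplies the count by a further $O(1/g+1/D)$. To see this, charge a pendant edge forced by the conditioning to $u$, and the other forced edge to its item.

The same estimates apply at $j'$, where an unforced pendant edge costs an additional factor $q/p$. So the total expected number of embeddings at $j'$ is $o(\omega(U))$.

If two copies share $m\ge1$ vertices of $H$ and $e'$ edges, then $\omega(U)=\Gamma^2/(s^mp^{e'})$. For $m\le\ell$, the shared part of $H$ is a forest, so $e'\le m$, including the pendant edge. For $m>\ell$, we have $e'\le rm+1$. In both cases $s^mp^{e'}\to\infty$. Consequently,
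$$\mathbb ET(j)=(1+o(1))\Gamma,\qquad\mathbb ET(j)^2=(1+o(1))\Gamma^2,\qquad\mathbb ET(j')^2=o(\Gamma^2),$$
which gives $\mathrm{Margin}\to1$. ∎

## 4 Comparison with the Published Variants

Write $c=|\mathcal N_i\cap\mathcal N_j|$ and $\bar c=|\mathcal N_i\setminus\mathcal N_j|$. The one-hop variants in [2, Appendix A.1] have the form $T(j)=\sum_{i\in\mathcal N_u}\operatorname{sim}(i,j)$. The table lists each similarity and a scale $\nu$ used in the proof.

| Variant | cn | jc | sc | lhn |
|---|---|---|---|---|
| $\operatorname{sim}(i,j)$ | $c$ | $c/(d_j+\bar c)$ | $c/\sqrt{d_j+\bar c}$ | $c/((c+\bar c)d_j)$ |
| $\nu$ | $1$ | $D^{-1}$ | $D^{-1/2}$ | $D^{-2}$ |

**Theorem 6.** *If $\sigma<\theta(3/2)$, then all four one-hop variants have $\mathrm{AUC}\to1/2$.*

*Proof.* If $b\ge2/3$, then $\theta(3/2)\le a/b\le\sigma_1$, and Theorem 2 applies. Assume $b<2/3$, so that $D\sqrt q$ grows polynomially.

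Let $\Delta^0$ be the value of $\Delta$ when the inner edges are $W$ instead of $W\cup B$. By Lemmas 1 and 2, $\Pr(\Delta^0>0)-\Pr(\Delta^0<0)\to0$. We show that $\Delta$ and $\Delta^0$ have the same sign w.h.p.

*The noise is spread out.* Condition on $Y$ and on all entries of $W$ outside
$$S=(\mathcal N_j\setminus\mathcal N_{j'})\times(\mathcal N_u\setminus\{j,j'\}).$$
W.h.p. $|S|=\Theta(D^2)$, $d_j=\Theta(D)$, and every non-root item has $\bar c=\Theta(D)$. Whatever the other entries of $S$ are, switching on $(v,i)\in S$ raises $\operatorname{sim}(i,j)$ by at least $c_0\nu$, for a constant $c_0>0$. It does not raise $\operatorname{sim}(i,j')$.

The assignments of $S$ that put $\Delta^0$ in a given interval shorter than $c_0\nu$ therefore form an antichain. The LYM inequality [14] states that an antichain $\mathcal A$ of subsets of $S$ satisfies $\sum_{X\in\mathcal A}\binom{|S|}{|X|}^{-1}\le1$. So its probability is at most
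$$\max_k\Pr(\mathrm{Bin}(|S|,q)=k)=O\big(1/(D\sqrt q)\big).$$
Hence $\Pr(|\Delta^0|\le\delta\nu D\sqrt q)\le O(\delta)+o(1)$ for every fixed $\delta>0$.

*The signal is smaller.* Fix a small $\varepsilon>0$. By the Chernoff and Markov inequalities, the following hold w.h.p.

- All item degrees are $\Theta(D)$, both with and without $B$.
- Any two distinct items share at most $L=n^\varepsilon(1+Dq+gp)$ users.
- At most $n^\varepsilon g^2$ edges of $B$ meet $\mathcal N_u$, and at most $n^\varepsilon g^2p$ of these also meet $\mathcal N_j\cup\mathcal N_{j'}$.

Add these edges one at a time. An edge meeting $\mathcal N_j\cup\mathcal N_{j'}$ changes the score difference by $O(\nu)$, and any other changes it by $O(\nu L/D)$. Since $g^2\le D$,
$$|\Delta-\Delta^0|=O\big(n^{2\varepsilon}\nu(g^2p+1)\big).$$
Finally, $g^2p/(D\sqrt q)=xy^{3/2}$ is polynomially small. So $|\Delta-\Delta^0|=o(\nu D\sqrt q)$ for small $\varepsilon$, and the signs agree w.h.p. ∎

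For $b\le3/5$ we have $\sigma_1\le\theta(5/3)<\theta(3/2)$. For every $\sigma$ strictly between $\sigma_1$ and $\theta(3/2)$, changing $f$ alone therefore takes the limiting AUC from $1/2$ to $1$. Table 1 gives an example.

**Table 1: Critical community sizes for $a=1/40$ and $b=1/4$.**

| Score | Margin $\to1$ above | Fails below | Sense of failure |
|---|---|---|---|
| cn, jc, sc, lhn with $h=1$ | not determined here | $n^{0.35}$ | AUC |
| Best endpoint normalizer | $n^{0.3}$ | $n^{0.3}$ | AUC and Margin |
| Best normalizer, $h=1$ | $n^{0.3}$ | $n^{0.3}$ | Margin |
| Best normalizer, $h=2$ | $n^{0.2}$ | $n^{0.2}$ | Margin |
| Best normalizer, any fixed $h\ge3$ | $n^{0.1}$ | $n^{0.1}$ | Margin |

## 5 Related Work

**Collaborative Filtering & Link Prediction.** CIR, its four variants and the problem of choosing $f$ are due to Wang et al. [2], whose expressiveness theorem concerns the 1-WL test. Cai et al. [3] study the expressiveness of graph recommenders, and Ju et al. [4] study how message passing helps them. Sarkar et al. [5] justify common-neighbor heuristics in latent space models. To our knowledge, no earlier work bounds the denoising power of the whole CIR family.

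**Planted Dense Subgraphs.** The limiting exponent $a/b$ is the known log-density threshold of Bhaskara et al. [6]. Their use of common neighborhoods and small witness graphs underlies our constructions. Dhawan, Mao and Wein [7] prove that low-degree polynomials cannot detect a planted subgraph below this threshold. Carpentier, Giraud and Verzelen [8] obtain related lower bounds and motif-counting algorithms for many communities. Theorem 5 shows that this known exponent is reachable within CIR, using a pattern in the spirit of the balanced graphs of Ruciński and Vince [9]. What is new here is the lower bound for arbitrary normalizers, its sharp dependence on $h$, the threshold $\sigma_1$, and the gap to the published variants.

**Lower Bounds for Restricted Statistics.** Conditioning away dense planted patterns follows [7], and applying Jensen's inequality over the signal follows Schramm and Wein [10]. Brennan et al. [11] and Kunisky [12] study sums of arbitrary functions of a few samples or coordinates. Lemma 4 handles functions of a few rows and columns at once, and controls their second moment under the planted law. This class contains all constant-degree polynomials and is incomparable with polynomials of slowly growing degree. Theorem 2 uses the truncated second-moment method familiar from sparse mixture detection [13], and Theorem 6 uses Erdős's antichain argument [15].

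## 6 Conclusion

In a model with one planted community and $0<2a<b<1$, we determined how far tuning can improve CIR. Measured by the margin, each extra hop lowers the critical exponent by exactly $b/2-a$ as long as $h+1\le1/b$, and the limit over all fixed hop numbers is $a/b$. For endpoint normalizers the exact threshold is $\sigma_1$, which the published variants miss when $b\le3/5$.

Three questions remain open. We have not determined the threshold for general normalizers at a given $h$ when $h+1>1/b$ and $1/b$ is not an integer. Theorem 1 bounds the margin, and we do not know whether it extends to AUC. Finally, it would be useful to treat many communities and unequal item popularity.

## References

[1] X. He, K. Deng, X. Wang, Y. Li, Y. Zhang, M. Wang. LightGCN: Simplifying and powering graph convolution network for recommendation. SIGIR, 2020.

[2] Y. Wang, Y. Zhao, Y. Zhang, T. Derr. Collaboration-aware graph convolutional network for recommender systems. WWW, 2023. arXiv:2207.06221.

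[3] X. Cai, L. Xia, X. Ren, C. Huang. How expressive are graph neural networks in recommendation? CIKM, 2023. arXiv:2308.11127.

[4] M. Ju et al. How does message passing improve collaborative filtering? 2024. arXiv:2404.08660.

[5] P. Sarkar, D. Chakrabarti, A. Moore. Theoretical justification of popular link prediction heuristics. COLT, 2010.

[6] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. STOC, 2010.

[7] A. Dhawan, C. Mao, A. Wein. Detection of dense subhypergraphs by low-degree polynomials. Random Structures & Algorithms, 2025.

[8] A. Carpentier, C. Giraud, N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities, parts I and II. Preprints, 2025.

[9] A. Ruciński, A. Vince. Strongly balanced graphs and random graphs. Journal of Graph Theory, 1986.

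[10] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. Annals of Statistics, 2022.

[11] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT, 2021.

[12] D. Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. Preprint, 2024.

[13] D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. Annals of Statistics, 2004.

[14] D. Lubell. A short proof of Sperner's lemma. Journal of Combinatorial Theory, 1966.

[15] P. Erdős. On a lemma of Littlewood and Offord. Bulletin of the AMS, 1945.
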